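\documentclass[10pt,reqno]{amsart}
\usepackage[top=1in,bottom=1.2in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{assumption}{Assumption}[subsection]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Osc}{\mathrm{Osc}}
\newcommand{\osc}{\mathrm{osc}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title[A short proof of two-level compression]{A short proof of two-level compression for transition moment matrices}
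\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Khoo, Wang and Yang on compressing the transition moment matrix of a reversible Markov process with finite-range interactions and a spectral gap. Decay of correlation is obtained by writing the transition operator as an average of products of single-site updates, which leave the covariance of two observables unchanged until their supports meet. The low-rank factorization is obtained by projecting onto the compressed columns, so no perturbation analysis is needed. The resulting bound is stronger than the original one. It holds for every bandwidth, contains no inverse singular value, and decays in the bandwidth at a rate determined by the gap and the local transition rates alone.
\end{abstract}

\maketitle

\section{Introduction}
The transition operator $\cP_t$ of a Markov process on $d$ sites acts on a space whose dimension is exponential in $d$. Khoo, Wang and Yang~\cite{KWY} discretize it in a basis $\{\psi_i\}$ of functions of two sites, which gives the \emph{transition moment matrix} $M(i,j)=\langle\psi_i,\cP_t\psi_j\rangle$. They compress this matrix at two levels: it is reconstructed from $r$ of its columns, and each of these columns is replaced by a sparse term plus a vectorized rank-one matrix. Their main result \cite[Theorem~6.2.1]{KWY} bounds the error of such a representation for reversible finite-state dynamics. A later work of Khoo, Li, Wang and Yang \cite[Theorem~5.2]{KLWY} treats a different representation for binary spins, which uses connected clusters and has no global low-rank step.

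The proof in~\cite{KWY} has two main ingredients. One is a decay-of-correlation estimate that is uniform in time. Its derivation \cite[Appendix~B]{KWY} uses several inequalities for Dirichlet forms and a Lieb--Robinson bound, which in turn rests on Dini derivatives of oscillations and a vector Gr\"onwall inequality. The other is a quoted symmetric form of the pseudoskeleton theorem~\cite{GTZ}, with a bound on the norm of the core matrix. That bound is needed because the columns are perturbed after the core has been fixed, and it introduces the factor $1/\sigma_{r+1}(M)$.

\subsection{Our contribution}
In this work, we prove the theorem without that machinery, under the same assumptions and with the same compression of each column.
\begin{enumerate}
\item \textbf{Decay of correlation by counting.} We apply random single-site updates to one of the two observables. By reversibility, an update can change the covariance only if both observables depend on the updated site. A union bound shows that this rarely happens early, and the spectral gap handles later times.
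\item \textbf{Factorization by projection.} We choose the core matrix after compressing the columns. Cramer's rule and an orthogonal projection then give the error bound.
\item \textbf{A stronger estimate.} The factor $1/\sigma_{r+1}(M)$ and the lower bound on the bandwidth both disappear. Moreover, the propagation speed in~\cite{KWY} grows with $d$, while ours involves only single-site quantities.
\end{enumerate}

The tools are classical. Combining a spectral gap with a count of paths of clock rings is a standard way to bound equal-time correlations. See Martinelli~\cite{Mar} and Berger, Kenyon, Mossel and Peres \cite[Theorem~1.5]{BKMP}, who credit van den Berg and Zegarlinski for this kind of argument. Lemma~\ref{lem:decay} is a variant, based on uniformization~\cite{Jen}, that needs no coupling and covers all lag times. Columns of maximal volume are familiar from skeleton and interpolative decompositions~\cite{GTZ,CGMR}. Our core matrix is that of the modified Nystr\"om method~\cite{WZ}, and related perturbation bounds appear in~\cite{HH}. From~\cite{KWY} we keep the spectral truncation in Lemma~\ref{lem:lowrank}, the splitting in Lemma~\ref{lem:column}, and the idea of balancing propagation against relaxation. Every step is proved below.

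\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and defines the compressed columns. Section~\ref{sec:theory} proves the error bound and deduces the theorem of~\cite{KWY}. Section~\ref{sec:conclusion} comments on the scope of the result. Appendix~\ref{app:speed}, which is not needed for the proof, examines how the original constants depend on $d$.

\section{Preliminaries}
\label{sec:prelim}
This section recalls the setting and the three assumptions of \cite[Section~6.1]{KWY}.

\subsection{Reversible finite-state Markov process}
Let $\cX$ be a finite set with $|\cX|\geqslant2$, and let $\Omega=\cX^d$. Write $\tau_{i,\alpha}x$ for the configuration $x\in\Omega$ with its $i$-th coordinate set to $\alpha$. We consider an ergodic Markov process with transition operator $\cP_t=e^{t\cL}$, where
\[
\cL=\sum_{i=1}^d\cL_i,\qquad
(\cL_if)(x)=\sum_{\alpha\in\cX}r_{i,\alpha}(x)\big(f(\tau_{i,\alpha}x)-f(x)\big).
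\]
The rates $r_{i,\alpha}\geqslant0$ and the equilibrium density $\rho_\infty>0$ obey detailed balance,
\[
\rho_\infty(x)\,r_{i,\alpha}(x)=\rho_\infty(\tau_{i,\alpha}x)\,r_{i,x_i}(\tau_{i,\alpha}x),
\]
so each $\cL_i$ is self-adjoint on $L^2_{\rho_\infty}$. Inner products $\langle f,g\rangle$, means $\langle f\rangle$ and covariances $\Cov(f,g)=\langle f,g\rangle-\langle f\rangle\langle g\rangle$ are all taken under $\rho_\infty$.

\begin{assumption}[Finite-range interaction]
\label{as:range}
There is an integer $\kappa\geqslant1$ such that each $r_{i,\alpha}$ depends only on the sites in $\cN(i,\kappa)=\{i'\in[d]:|i'-i|\leqslant\kappa\}$.
\end{assumption}

\begin{assumption}[Spectral gap]
\label{as:gap}
The operator $-\cL$ has an orthonormal eigenbasis $w_0\equiv1,w_1,\ldots$ with eigenvalues $0=\lambda_0<\lambda:=\lambda_1\leqslant\lambda_2\leqslant\cdots$.
\end{assumption}

For $r\geqslant|\Omega|$, we read $e^{-\lambda_rt}$ as zero. We also set
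\begin{equation}\label{eq:u}
r_{\max}=\max_{i,\alpha,x}r_{i,\alpha}(x),\qquad R=|\cX|\,r_{\max},\qquad u=2e\kappa^2R.
\end{equation}
The oscillations, the oscillation seminorm and the support of $f:\Omega\to\R$ are
\[
\Osc_i(f)=\max_{x,\alpha}|f(\tau_{i,\alpha}x)-f(x)|,\quad
\|f\|_{\osc}=\sum_{i=1}^d\Osc_i(f),\quad
\supp f=\{i:\Osc_i(f)>0\}.
\]
Changing one coordinate at a time shows that $\max f-\min f\leqslant\|f\|_{\osc}$.

\subsection{Cluster basis}
For each site $k$, let $\phi^k_1,\ldots,\phi^k_n$ be orthonormal functions of $x_k\in\cX$. The two-cluster basis consists of the $(dn)^2$ products
\[
\psi_i=\phi^{s_1(i)}_{b_1(i)}\,\phi^{s_2(i)}_{b_2(i)},\qquad s_1(i),s_2(i)\in[d],\quad b_1(i),b_2(i)\in[n].
\]

\begin{assumption}[Boundedness of cluster basis]
\label{as:basis}
There is $\cC_0>0$ such that $\|\psi_i\|_{L^2_{\rho_\infty}}\leqslant\cC_0$ and $\|\psi_i\|_{\osc}\leqslant\cC_0$ for all $i$.
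\end{assumption}

Fix a lag time $t\geqslant0$. The transition moment matrix $M(i,j)=\langle\psi_i,\cP_t\psi_j\rangle$ is symmetric, and its singular values are denoted by $\sigma_1(M)\geqslant\sigma_2(M)\geqslant\cdots$. For any matrix $A$, we write $\|A\|_{\max}$ for its largest entry in absolute value and $A^\dag$ for its Moore--Penrose pseudoinverse.

\subsection{Compressed columns}
Fix a bandwidth $\delta>0$. We say that $i$ is \emph{far from} $j$ if
\begin{equation}\label{eq:far}
|s_1(i)-s_2(i)|>\delta\quad\text{and}\quad|s_a(i)-s_{a'}(j)|>\delta\ \text{ for all }a,a'\in\{1,2\}.
\end{equation}
The compressed columns of~\cite{KWY} are the columns of the matrix
\begin{equation}\label{eq:G}
G(i,j)=\begin{cases}
\big\langle\phi^{s_1(i)}_{b_1(i)}\big\rangle\big\langle\phi^{s_2(i)}_{b_2(i)}\big\rangle\langle\psi_j\rangle,& i\text{ is far from }j,\\[2pt]
M(i,j),&\text{otherwise}.
\end{cases}
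\end{equation}
If $z\in\R^{dn}$ collects the means $\langle\phi^k_l\rangle$, then
\begin{equation}\label{eq:structure}
G(:,j)=P_j+\mathrm{vec}\big(\langle\psi_j\rangle\,zz^T\big),
\end{equation}
where $P_j(i)=0$ whenever $i$ is far from $j$. Each of the five inequalities in \eqref{eq:far} fails for at most $n^2d(2\delta+1)$ indices $i$. Hence $P_j$ has at most $5n^2d(2\delta+1)$ nonzero entries.

\begin{remark}
The vector $P_j$ is exactly the sparse factor in \cite[Eq.~(22)]{KWY}, where its size is written as $\cO(nd\delta)$. That notation absorbs one factor $n\leqslant|\cX|$ into the constant.
\end{remark}

\section{Theoretical results}
\label{sec:theory}
In Section~\ref{sec:main}, we show that $M$ is entrywise close both to a low-rank matrix and to $G$, and that these two facts give the factorization. In Section~\ref{sec:original}, we compare constants with~\cite{KWY}.

\subsection{Main results}
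\label{sec:main}
The low-rank matrix comes from truncating the spectrum.

\begin{lemma}
\label{lem:lowrank}
Under Assumptions~\ref{as:gap} and~\ref{as:basis}, for each $r\geqslant1$ there is a matrix $H$ with $\rank H\leqslant r$ and $\|M-H\|_{\max}\leqslant\cC_0^2e^{-\lambda_rt}$.
\end{lemma}
\begin{proof}
We have $M(i,j)=\sum_ke^{-\lambda_kt}\langle\psi_i,w_k\rangle\langle\psi_j,w_k\rangle$. Let $H(i,j)$ be the sum over $k<r$, and bound the remaining terms by the Cauchy--Schwarz and Bessel inequalities.
\end{proof}

The next lemma builds a symmetric factorization directly from inexact columns.

\begin{lemma}
\label{lem:cur}
Let $A,B,H\in\R^{m\times m}$, with $A$ symmetric and $\rank H\leqslant r\leqslant m$. Suppose that $\|A-H\|_{\max}\leqslant\varepsilon$ and $\|A-B\|_{\max}\leqslant\eta$. Then there is a set $J$ of $r$ indices such that $C=B(:,J)$ and $U=C^\dag A(C^\dag)^T$ satisfy
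\[
\|A-CUC^T\|_F\leqslant2m\big((r+1)\varepsilon+r\eta\big).
\]
\end{lemma}
\begin{proof}
Among the columns of $H$, choose a basis of the column space with maximal volume. By Cramer's rule, the coefficients of any column in this basis are, up to sign, ratios of volumes, so they lie in $[-1,1]$. After adding indices with zero coefficients if necessary, we get $H=H(:,J)Z$ with $|J|=r$ and $\|Z\|_{\max}\leqslant1$. Therefore every entry of
\[
A-CZ=(A-H)+\big(H(:,J)-C\big)Z
\]
is at most $\varepsilon+r(\varepsilon+\eta)$ in absolute value.

Let $\Pi=CC^\dag$ be the orthogonal projection onto the range of $C$. Then $CUC^T=\Pi A\Pi$ and $A-\Pi A\Pi=(I-\Pi)A+\Pi A(I-\Pi)$. Since $A$ is symmetric and $(I-\Pi)C=0$,
\[
\|A-CUC^T\|_F\leqslant2\|(I-\Pi)A\|_F=2\|(I-\Pi)(A-CZ)\|_F\leqslant2m\|A-CZ\|_{\max}.\qedhere
\]
\end{proof}

It remains to compare $M$ with $G$. Locality of the dynamics enters only through the following estimate.

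\begin{lemma}[Decay of correlation]
\label{lem:decay}
Under Assumptions~\ref{as:range} and~\ref{as:gap}, let $f$ and $g$ have supports at distance at least $\delta>0$, with $|\supp g|\leqslant2$. Then for all $t\geqslant0$,
\[
|\Cov(f,\cP_tg)|\leqslant\tfrac34\,e^{-\frac{\lambda\delta}{u+\lambda\kappa}}\,\|f\|_{\osc}\|g\|_{\osc}.
\]
\end{lemma}
\begin{proof}
We may assume that $\|f\|_{\osc}=\|g\|_{\osc}=1$. Put $F(t)=\Cov(f,\cP_tg)$ and $s=\delta/(u+\lambda\kappa)$.

\smallskip\noindent
\textbf{Step 1}: Random updates.
The operators $K_i=I+\cL_i/R$ have three immediate properties.
\begin{itemize}
\item[(a)] Each value of $K_ih$ is a convex combination of values of $h$, since $\sum_\alpha r_{i,\alpha}\leqslant R$.
\item[(b)] $\Cov(f,K_ih)=\Cov(K_if,h)$, since $K_i$ is self-adjoint and fixes constants.
\item[(c)] $K_ih=h$ if $i\notin\supp h$, and in any case $\supp K_ih\subset\supp h\cup\cN(i,\kappa)$.
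\end{itemize}
Let $i_1,i_2,\ldots$ be independent uniform sites, and let $\nu(\cdot)$ be an independent Poisson process of rate $dR$. Define
\[
g_0=g,\qquad g_k=K_{i_k}g_{k-1},\qquad c_k=\Cov(f,g_k).
\]
The average of the $K_i$ is $I+\cL/(dR)$, so
\[
\E g_{\nu(t)}=e^{-dRt}\sum_{k\geqslant0}\frac{t^k}{k!}(dR\,I+\cL)^kg=\cP_tg,
\qquad\text{and hence}\qquad F(t)=\E c_{\nu(t)}.
\]
The function $f$ and, by (a), every $g_k$ take values in intervals of length one, so their variances are at most $1/4$. The Cauchy--Schwarz inequality and the spectral gap give
\begin{equation}\label{eq:easy}
|c_k|\leqslant\tfrac14,\qquad|F(t)|\leqslant\tfrac14e^{-\lambda t}.
\end{equation}

\smallskip\noindent
\textbf{Step 2}: The covariance rarely changes before time $s$.
Call $k$ \emph{active} if $i_k\in\supp g_{k-1}$. Suppose that $c_k\neq c_{k-1}$. By (b) and (c), $k$ is active and $i_k\in\supp f$.

Whenever an index $q$ is active and $i_q\notin\supp g$, the site $i_q$ first entered the support at some index $q'<q$. By (c), $q'$ is active and $1\leqslant|i_q-i_{q'}|\leqslant\kappa$. Tracing back from $k$ in this way, we find a subsequence of $i_1,\ldots,i_k$ that leads from $\supp g$ to $\supp f$ by jumps of length between $1$ and $\kappa$. It has more than $\ell:=\lceil\delta/\kappa\rceil$ terms.

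There are at most $2(2\kappa)^{\ell-1}\leqslant(2\kappa)^\ell$ possibilities for its first $\ell$ terms. Each of them occurs as a subsequence of $i_1,\ldots,i_{\nu(s)}$ with probability at most $d^{-\ell}\,\E\binom{\nu(s)}{\ell}=(Rs)^\ell/\ell!$. Using $y^\ell/\ell!\leqslant e^{ey-\ell}$ for $y\geqslant0$, and then the definition of $s$, we obtain
\begin{equation}\label{eq:rare}
\mathbb{P}\big[c_0,\ldots,c_{\nu(s)}\text{ are not all equal}\big]
\leqslant\frac{(2\kappa Rs)^\ell}{\ell!}\leqslant e^{(us-\delta)/\kappa}=e^{-\lambda s}.
\end{equation}

\smallskip\noindent
\textbf{Step 3}: Comparison with time $s$.
For $t\geqslant s$, the lemma follows from \eqref{eq:easy}. For $t<s$, \eqref{eq:easy} and \eqref{eq:rare} give
\[
|F(t)|\leqslant|F(s)|+\E\big|c_{\nu(t)}-c_{\nu(s)}\big|\leqslant\tfrac14e^{-\lambda s}+\tfrac12e^{-\lambda s}.\qedhere
\]
\end{proof}

Two applications of this lemma control every entry of the compressed columns.

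\begin{lemma}
\label{lem:column}
Under Assumptions~\ref{as:range}, \ref{as:gap} and~\ref{as:basis},
\begin{equation}\label{eq:column}
\|M-G\|_{\max}\leqslant\tfrac32\,\cC_0^2\,e^{-\frac{\lambda\delta}{u+\lambda\kappa}}\,\mathbf{1}_{\{\delta<d-1\}}.
\end{equation}
\end{lemma}
\begin{proof}
We need only consider entries with $i$ far from $j$, and there are none if $\delta\geqslant d-1$. For such an entry, let $\phi$ and $\phi'$ be the two univariate factors of $\psi_i$. Since $\langle\cP_t\psi_j\rangle=\langle\psi_j\rangle$,
\[
M(i,j)-G(i,j)=\Cov(\psi_i,\cP_t\psi_j)+\Cov(\phi,\phi')\langle\psi_j\rangle.
\]
A function of one site has oscillation at most twice its maximum norm, and $\phi,\phi'$ act on different sites. Hence
\[
\|\phi\|_{\osc}\|\phi'\|_{\osc}\leqslant\|\phi\|_{\osc}\|\phi'\|_\infty+\|\phi\|_\infty\|\phi'\|_{\osc}=\|\psi_i\|_{\osc}\leqslant\cC_0.
\]
Also $|\langle\psi_j\rangle|\leqslant\cC_0$. Lemma~\ref{lem:decay}, at times $t$ and $0$, now bounds each of the two terms by $\frac34\cC_0^2e^{-\lambda\delta/(u+\lambda\kappa)}$.
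\end{proof}

We can now state the error bound for the two-level representation.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:range}, \ref{as:gap} and~\ref{as:basis}, let $t\geqslant0$, $\delta>0$ and $1\leqslant r\leqslant(dn)^2$. There are a set $J$ of $r$ column indices and a matrix $U\in\R^{r\times r}$ such that $C=G(:,J)$ satisfies
\begin{equation}\label{eq:main}
\|M-CUC^T\|_F\leqslant\cC_0^2(dn)^2\Big(2(r+1)\,e^{-\lambda_rt}+3r\,e^{-\frac{\lambda\delta}{u+\lambda\kappa}}\,\mathbf{1}_{\{\delta<d-1\}}\Big),
\end{equation}
where $u=2e\kappa^2|\cX|r_{\max}$. Each column of $C$ has the sparse-plus-rank-one form \eqref{eq:structure}, and $C$ approximates $M(:,J)$ with the entrywise error in \eqref{eq:column}.
\end{theorem}

The two terms in \eqref{eq:main} match the two levels of compression.
\begin{itemize}
\item[(1)] The first is the cost of keeping $r$ columns. It is small once the discarded eigenmodes have relaxed.
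\item[(2)] The second is the cost of compressing those columns. If $\kappa$, $R/\lambda$ and $\cC_0$ are bounded, a bandwidth of order $\log(dn/\varepsilon)$ makes it smaller than $\varepsilon$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cur} with $A=M$, $B=G$ and $m=(dn)^2$, taking $H$ and $\varepsilon$ from Lemma~\ref{lem:lowrank} and $\eta$ from Lemma~\ref{lem:column}.
\end{proof}

\subsection{Recovering the original bound}
\label{sec:original}
The theorem of~\cite{KWY} is stated with the constants
\begin{gather*}
\bar r=\max_{x}\sum_{i,\alpha}r_{i,\alpha}(x),\qquad v=2(e-1)(2\kappa+1)\kappa(R+\bar r),\\
\cC_1=R\max\{1/\lambda,\kappa/v\},\qquad\cC_2=\cC_1\max\{\cC_0^2,\cC_0^3\},
\end{gather*}
and under the bandwidth condition
\begin{equation}\label{eq:bandwidth}
\delta\geqslant\frac{v+\lambda\kappa}{\lambda}\log\Big(\frac{2\cC_2d^2n^2\sqrt r}{\sigma_1(M)}\Big).
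\end{equation}
Its conclusion is inequality \eqref{eq:original} below. This presupposes $\sigma_{r+1}(M)>0$, and we read $\sqrt{d(d-\delta)}$ as zero when $\delta>d$.

\begin{corollary}[{\cite[Theorem~6.2.1]{KWY}}]
\label{cor:original}
For every $\delta>0$, whether or not \eqref{eq:bandwidth} holds, the factorization in Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:original}
\frac{\|M-CUC^T\|_2}{\|M\|_2}\leqslant
\frac{\cC_0^2(dn)^2(1+4\sqrt r\,dn)e^{-\lambda_rt}}{\sigma_1(M)}
+\frac{6\cC_2(dn)^2r\sqrt{d(d-\delta)}\,e^{-\frac{\lambda\delta}{v+\lambda\kappa}}}{\sigma_{r+1}(M)}.
\end{equation}
\end{corollary}
\begin{proof}
We first check that $\lambda\leqslant R$. Fix a site $i$, and put $\gamma_i=\max_x\sum_{\alpha\neq x_i}r_{i,\alpha}(x)\leqslant(|\cX|-1)r_{\max}$. Let $h$ be the indicator that $x_i$ takes a given least likely value, so that $p=\langle h\rangle\in(0,1/|\cX|]$. The spectral gap gives $\lambda p(1-p)\leqslant\langle h,-\cL h\rangle\leqslant p\gamma_i$, and thus
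\begin{equation}\label{eq:gap}
\lambda\leqslant\frac{|\cX|}{|\cX|-1}\,\gamma_i\leqslant R.
\end{equation}
It follows that $\cC_1\geqslant1$ and $\cC_2\geqslant\cC_0^2$.

Now divide \eqref{eq:main} by $\|M\|_2=\sigma_1(M)$ and use $\|\cdot\|_2\leqslant\|\cdot\|_F$. For the first term, $2(r+1)\leqslant1+4r\leqslant1+4\sqrt r\,dn$. The second term is present only if $\delta<d-1$. In that case it is at most the second term of \eqref{eq:original}, because $d(d-\delta)\geqslant1$, $\cC_0^2\leqslant\cC_2$, $u\leqslant v$ and $\sigma_{r+1}(M)\leqslant\sigma_1(M)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have derived the two-level compression bound from a spectral truncation, a union bound and an orthogonal projection. Like the theorem of~\cite{KWY}, ours is an existence statement for exact moments under the equilibrium density. The core $U=C^\dag M(C^\dag)^T$ uses all of $M$, whereas the algorithm of~\cite{KWY} uses the pseudoinverse of a sampled submatrix. An error analysis for that cheaper core, including the Monte Carlo error, is a natural next question.

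\appendix

\section{Dependence of the original constants on the dimension}
\label{app:speed}
We explain why it matters to replace $v$ by $u$ and to drop \eqref{eq:bandwidth}. By \eqref{eq:gap}, $\gamma_i\geqslant\lambda/2$ at every site. There are at least $d/(2\kappa+1)$ sites with $i\equiv1\pmod{2\kappa+1}$. Their neighborhoods $\cN(i,\kappa)$ are disjoint, so a single configuration attains all the corresponding maxima $\gamma_i$. Therefore
\[
\bar r\geqslant\frac{\lambda d}{2(2\kappa+1)},\qquad v\geqslant(e-1)\kappa\lambda d.
\]
For $\delta\leqslant d$, the factor $e^{-\lambda\delta/(v+\lambda\kappa)}$ in \eqref{eq:original} is thus at least $e^{-1/(e-1)}>1/2$.

Furthermore, $\sigma_1(M)\leqslant(dn)^2\|M\|_{\max}\leqslant(dn)^2\cC_0^2\leqslant(dn)^2\cC_2$, so the logarithm in \eqref{eq:bandwidth} is at least $\log2$. That condition then forces $\delta\geqslant(e-1)(\log2)\,d>d$, in which case $G=M$ and no entry is compressed. Theorem~\ref{thm:main} also covers bandwidths much smaller than $d$, which is the regime the method is designed for.

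\begin{thebibliography}{9}

\bibitem{BKMP}
N.~Berger, C.~Kenyon, E.~Mossel and Y.~Peres.
Glauber dynamics on trees and hyperbolic graphs.
\emph{Probab. Theory Related Fields} 131 (2005), 311--340. arXiv:math/0308284.

\bibitem{CGMR}
H.~Cheng, Z.~Gimbutas, P.-G.~Martinsson and V.~Rokhlin.
On the compression of low rank matrices.
\emph{SIAM J. Sci. Comput.} 26 (2005), 1389--1404.

\bibitem{GTZ}
S.~A.~Goreinov, E.~E.~Tyrtyshnikov and N.~L.~Zamarashkin.
A theory of pseudoskeleton approximations.
\emph{Linear Algebra Appl.} 261 (1997), 1--21.

\bibitem{HH}
K.~Hamm and L.~Huang.
Perturbations of CUR decompositions.
arXiv:1908.08101 (2019).

\bibitem{Jen}
A.~Jensen.
Markoff chains as an aid in the study of Markoff processes.
\emph{Skand. Aktuarietidskr.} 36 (1953), 87--91.

\bibitem{KLWY}
Y.~Khoo, B.~Li, Y.~Wang and S.~Yang.
Learning observable propagation with sparse local moments.
arXiv:2611.18448 (2026).

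\bibitem{KWY}
Y.~Khoo, Y.~Wang and S.~Yang.
Fast operator learning for mapping correlations.
arXiv:2512.09286 (2025).

\bibitem{Mar}
F.~Martinelli.
Lectures on Glauber dynamics for discrete spin models.
In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1997)}, Lecture Notes in Math. 1717, Springer, 1999, 93--191.

\bibitem{WZ}
S.~Wang and Z.~Zhang.
Improving CUR matrix decomposition and the Nystr\"om approximation via adaptive sampling.
\emph{J. Mach. Learn. Res.} 14 (2013), 2729--2769. arXiv:1303.4207.

\end{thebibliography}

\end{document}
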